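# Counting Auxiliary Instruments Decides Data Fusion in Recursive Linear Models to within Two Populations per Study Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generic identification of recursive linear structural equation models from the covariance matrices of several studies. Each study design has its own confounding graph and may randomize variables. Its coefficients may be known, specific to it, or shared with the same equation in other designs. A design may be run in several populations, which have the same coefficients and unrelated error covariances. All variables are measured in every population.

We show that identification is governed by a count of auxiliary instruments in which circular use is allowed. For the whole model the count is necessary, and it is sufficient for unique identification once one population is added per design. For an arbitrary polynomial query, such as a total effect in a target domain, it is necessary up to one population per design and sufficient up to two. When the designs share one coefficient matrix and the known values are generic, the count is a maximum flow. In particular, every acyclic graph that passes the necessary half-trek condition is identified from two populations.

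## 1 Introduction

A linear structural equation model (SEM) describes a vector of variables by equations

$$X=\Lambda^\top X+U,$$

where $\Lambda_{xy}$ is the direct effect of $x$ on $y$ and the normal error vector $U$ has covariance matrix $\Omega$. We consider only *recursive* (semi-Markovian) models, in which $\Lambda$ is strictly triangular. Causal assumptions fix entries of $\Lambda$ and set entries of $\Omega$ to zero. The *identification* problem asks which functions of $\Lambda$ are then determined by the observed covariances.

Chen, Pearl and Bareinboim [2016] showed how to exploit known coefficient values. Subtracting the known effects from a variable produces an *auxiliary variable*, which may be an instrument for another equation. The coefficients so identified yield further auxiliary variables. This bootstrap subsumes the half-trek criterion [Foygel et al., 2012] and has since been strengthened [Chen et al., 2017; Kumor et al., 2020]. It cannot start, however, when every available instrument depends on coefficients that are still unknown. Exact methods handle this case, but their known running-time bounds are at least exponential [Dörfler et al., 2024].

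Chen, Pearl and Bareinboim also suggested applying auxiliary variables to transportability and *data fusion* [Bareinboim and Pearl, 2016], where studies conducted under different conditions are combined to answer a query. Complete methods exist for nonparametric models [Lee et al., 2020], but they make no use of linearity.

In this paper, we show that auxiliary variables account for nearly all identification in linear data fusion. An assumption that two errors are uncorrelated supplies one instrument in each population, to be used for one of the two equations. We ask whether these instruments can be distributed so as to determine the query, and we allow the distribution to be circular. For the models of Definition 1, and for almost all parameter values, we prove the following.

1. **Models** (Theorem 1). If any method identifies the model, the instruments suffice. If the instruments suffice, one more population per design identifies the model uniquely.
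2. **Queries** (Theorem 2). If any method identifies a polynomial query, the instruments suffice after one population is added per design. If they suffice, two more populations per design identify the query uniquely. The rest of the model may remain unidentified.
3. **Graphical form** (Theorem 3). Suppose that the designs share one coefficient matrix, that its unknown entries are distinct, and that its known values are generic. Then the conditions for the model and for single coefficients are maximum-flow conditions.

Extra populations are needed only for designs in which two equations compete for the same assumption. If there are no such designs, the criterion is exact.

The use of residuals as instruments is due to Hausman and Taylor [1983]. For one population, the necessity of distributing covariance restrictions among the equations goes back to Hausman, Newey and Taylor [1987], and its graphical form is Theorem 2 of Foygel et al. [2012]. That condition is not sufficient: it can leave two solutions [Brito and Pearl, 2006] or infinitely many [Foygel et al., 2012]. Our results show that, in acyclic graphs, a second population removes every such failure.

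Identification from changing error distributions was developed by Rigobon [2003] and Lewbel [2012], and recently for graphs by Zou et al. [2026]. These methods restrict how the covariances of confounded errors change. We leave them free. Ovchinnikov et al. [2020] showed for differential equation models that one experiment beyond the number needed for maximal local identifiability gives maximal global identifiability. Their number comes from a Jacobian computation and concerns all identifiable functions together. Ours is a count of instruments and is available for each query.

Our proofs borrow two general ideas. The first is to compare tangent spaces at two solutions, as in generic global rigidity [Connelly, 2005]. The second is to bound ranks by valuations, as in tropical geometry [Draisma, 2008].

Section 2 fixes notation. Section 3 defines fused instrumental sets and proves the main theorems. Section 4 relates them to half-treks and examines sharpness, and Section 5 gives applications. The lemmas are proved in the Appendix.

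## 2 Preliminaries

The variables are $V=\{1,\dots,n\}$, listed in a causal order common to all studies.

**Definition 1 (Fusion Model).** A *fusion model* has a vector of unknowns $\lambda=(\lambda_1,\dots,\lambda_n)\in\mathbb R^m$, with one possibly empty block $\lambda_y$ for each variable $y$, and finitely many *designs*. Design $j$ consists of

1. a strictly upper triangular matrix $\Lambda^j$ whose column $y$ is a given affine function of $\lambda_y$, and
2. a set of bidirected edges on $V$.

Thus an entry of $\Lambda^j$ may be zero, any known constant, or an unknown that equation $y$ shares across any chosen set of designs. Restrictions linking the equations of different variables are excluded. Randomizing $z$ is represented by setting column $z$ to zero and removing the bidirected edges at $z$.

Let $N_j(z)$ consist of $z$ and its *siblings*, the nodes joined to $z$ by a bidirected edge in design $j$. Let $\mathcal S_j$ be the space of symmetric matrices whose $(z,w)$ entry is zero unless $w\in N_j(z)$. A *restriction* is a pair $p=(j,\{u,v\})$ with $v\notin N_j(u)$, and $P$ is the set of all restrictions.

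A vector $\mathbf k=(k_j)$ of positive integers gives the number of *populations* of each design. For $F\subseteq P$, let $\mathbf k(F)$ be the sum of $k_j$ over all $(j,\{u,v\})\in F$. Population $i$ of design $j$ has its own positive definite error covariance matrix $\Omega^{ji}=(\omega^{ji}_{zw})\in\mathcal S_j$. We observe

$$\Sigma^{ji}=(T^j)^\top\Omega^{ji}T^j,\qquad T^j=(I-\Lambda^j)^{-1}.$$

The entry $T^j_{wx}$ is the total effect of $w$ on $x$. We write $\theta=(\lambda,(\Omega^{ji}))$ and $\Phi(\theta)=(\Sigma^{ji})$.

**Definition 2 (Identification).** A *query* is a real polynomial $q(\lambda)$. It is *identified from* $\mathbf k$ if, for almost every $\theta$, it takes a single value on $\{\theta':\Phi(\theta')=\Phi(\theta)\}$. It is *finitely identified* if it takes finitely many values there. The model is (finitely) identified if every coordinate of $\lambda$ is.

Direct, total and path-specific effects in any design are queries, as are their differences across designs.

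A *half-trek* from $z$ to $x$ is a directed path, possibly without edges, from some $w\in N_j(z)$ to $x$, preceded by $z\leftrightarrow w$ if $w\neq z$. The directed path is its *right side*. We use two classical results.

* **Path lemma** (Lindström, Gessel and Viennot; see Sullivant et al. [2010]). Suppose the edges of an acyclic graph carry distinct indeterminates, and let $|W|=|Q|$. The minor of $(I-\Lambda)^{-1}$ with rows $W$ and columns $Q$ is nonzero if and only if there are $|W|$ vertex-disjoint directed paths from $W$ to $Q$.
* **Rado's theorem** (see Oxley [2011]). Let $L_p$, $p\in P$, be finite sets of vectors, and choose at most $c_p$ vectors from each. The largest rank of such a selection is the minimum over $F\subseteq P$ of $\operatorname{rank}\bigcup_{p\in F}L_p+\sum_{p\notin F}c_p$.

## 3 Fused Instrumental Sets

Consider first a treatment $x$ with three outcomes. For $a=1,2,3$, the graph has an edge $x\to y_a$ with coefficient $\alpha_a$, and an edge $x\leftrightarrow y_a$. If $\alpha_1$ were known, the auxiliary variable $y_1^*=y_1-\alpha_1x$ would be an instrument for $\alpha_2$. Likewise $y_2^*$ would serve for $\alpha_3$, and $y_3^*$ for $\alpha_1$. This uses each of the three restrictions once, but it is circular.

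The circularity matters. Trial values $\alpha_a+\delta_a$ satisfy the restrictions when

$$\delta_a\delta_b\,\omega_{xx}-\delta_a\omega_{xy_b}-\delta_b\omega_{xy_a}=0\qquad(a\ne b),$$

and these equations have the false solution $\delta_a=2\omega_{xy_a}/\omega_{xx}$. This solution depends on $\Omega$, so a second population rules it out. We will show that one additional population always has this effect.

For a direction $d=(d_1,\dots,d_n)$ in the space of unknowns, put

$$\Delta^j(d)=T^j\,\bigl(\Lambda^j(\lambda+d)-\Lambda^j(\lambda)\bigr).$$

The entry $\Delta^j_{wy}$ is a linear form in $d_y$. Up to sign, it is the amount of the error of $w$ left in $y^*$ when the coefficients subtracted from $y$ are wrong by $d_y$. Its coefficients are polynomials in $\lambda_1,\dots,\lambda_{y-1}$, and it is zero when $w\ge y$.

Differentiating $\Phi$ in a direction $(d,\dot\Omega)$ gives

$$(I-\Lambda^j)^\top\dot\Sigma^{ji}(I-\Lambda^j)=\dot\Omega^{ji}+\Omega^{ji}\Delta^j(d)+\Delta^j(d)^\top\Omega^{ji}.\tag{1}$$

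For a restriction $p=(j,\{u,v\})$, the $(u,v)$ entry of the right side is

$$J^i_p(d)=\sum_{w\in N_j(u)}\omega^{ji}_{uw}\,\Delta^j_{wv}(d)+\sum_{w\in N_j(v)}\omega^{ji}_{vw}\,\Delta^j_{wu}(d).\tag{2}$$

The first sum describes $u^*$ as an instrument for the equation of $v$. The second describes $v^*$ as an instrument for the equation of $u$.

Let $\mathbb K_0=\mathbb R(\lambda)$ and $\mathbb K=\mathbb K_0(\omega)$ be the fields of rational functions in $\lambda$ and in all parameters. We regard the gradient $\nabla q$ as a linear form in $d$ over $\mathbb K_0$. The first lemma is the usual Jacobian criterion.

**Lemma 1.** *A query $q$ is finitely identified from $\mathbf k$ if and only if $\nabla q$ lies in the $\mathbb K$-span of the forms $J^i_p$ with $p\in P$ and $i\le k_j$.*

The *side at $y$* of a restriction $(j,\{z,y\})$ is the set of forms $\Delta^j_{wy}$, $w\in N_j(z)$, that are not identically zero. A restriction *offers* the forms on its two sides. It is *contested* if both sides are nonempty.

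For $F\subseteq P$, let $R_y(F)$ be the $\mathbb K_0$-span of the sides at $y$ of the members of $F$, and let $R(F)=\bigoplus_yR_y(F)$. Their dimensions are $r_y(F)$ and $r(F)$. These spaces do not involve the error covariances. Finally, let $\mathbf b(F)$ be the vector with $b_j=1$ if $F$ contains a contested restriction of design $j$, and $b_j=0$ otherwise.

**Definition 3 (Fused Instrumental Set).** A set $F\subseteq P$ is a *fused instrumental set for* $\mathbf k$ if $R(F)$ can be spanned by choosing at most $k_j$ offered forms from each restriction $(j,\{u,v\})\in F$. It *covers* a query $q$ if $\nabla q\in R(F)$, and it *covers the model* if $r(F)=m$.

Each chosen form assigns one instrument to one equation, and no order among the equations is required. If some fused instrumental set covers the model, the same choice of forms shows that $P$ is one.

**Lemma 2.** *For every $\mathbf k$ there is a fused instrumental set $F^*$ containing all others. It is the largest minimizer of $r(F)-\mathbf k(F)$. Every nonempty $F'\subseteq P\setminus F^*$ satisfies $r(F^*\cup F')-r(F^*)>\mathbf k(F')$.*

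The same error covariances occur in many of the forms (2), so their rank can be smaller than a count suggests. The next two lemmas are the core of the paper. They show that the discrepancy is at most one population per contested restriction.

**Lemma 3.** *Let $F$ be a fused instrumental set for $\mathbf k$, and suppose that at least $k_j$ populations of each design $j$ are present. Outside a proper algebraic set of complex parameter values, the following holds.*

*Let $C\subseteq F$ be a possibly empty set of restrictions that belong to one design and contain a common node. Suppose that $d\in\mathbb C^m$ satisfies*

1. *$J^i_p(d)=0$ for all $p\in F$ and $i\le k_j$, and*
2. *for each $p\in F\setminus C$, either population $k_j+1$ is present and $J_p^{k_j+1}(d)=0$, or all forms on one side of $p$ vanish at $d$.*

*Then every form offered by $F$ vanishes at $d$.*

An uncontested restriction has an empty side, so it satisfies the second condition automatically.

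**Lemma 4.** *Let $F^*$ be the largest fused instrumental set for $\mathbf k+\mathbf b(P)$. If a linear form with coefficients in $\mathbb K_0$ lies in the $\mathbb K$-span of the forms $J^i_p$ with $p\in P$ and $i\le k_j$, then it lies in $R(F^*)$.*

These lemmas concern derivatives. To exclude distant solutions, we extend $\Phi$ to the complex affine space $\Theta$ of parameters and let $Y$ be the Zariski closure of its image. Fix $F$ and the populations as in Lemma 3. Choose a nonempty Zariski open subset of $\Theta$ on which

* $\Phi(\theta)$ is a smooth point of $Y$ and the differential of $\Phi$ has rank $\dim Y$,
* Lemma 3 applies, and
* for each $y$, the forms that $F$ offers at $y$ have their generic rank $r_y(F)$.

We call its points *regular*. For two points $\theta,\theta'$, put $M^j=T^j(\lambda')\,(I-\Lambda^j(\lambda))$. This matrix is upper triangular with unit diagonal.

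**Lemma 5.** *(a) For almost every real $\theta$, the point $\theta$ is regular and the regular points are dense in its complex fiber.*

*Now let $\theta,\theta'$ be regular with $\Phi(\theta)=\Phi(\theta')$.*

*(b) Fix a population $i$ of a design $j$ and a matrix $H\in\mathcal S_j$. There is a vector $d$ such that, at $\theta$,*
$$J^{i}_{(j,\{u,v\})}(d)=\bigl((M^j)^\top HM^j\bigr)_{uv}$$
*for all restrictions of design $j$, and the forms (2) of every other population vanish at $d$.*

*(c) Suppose that $((M^j)^\top HM^j)_{uv}=0$ for every contested $(j,\{u,v\})\in F$ and every $H\in\mathcal S_j$. Then $q(\lambda)=q(\lambda')$ for every query $q$ covered by $F$.*

We can now prove the main results.

**Theorem 1.** *In any fusion model:*

1. *If the model is finitely identified from $\mathbf k$, then a fused instrumental set for $\mathbf k$ covers it.*
2. *If a fused instrumental set for $\mathbf k$ covers the model, then the model is identified from $\mathbf k+\mathbf b(P)$.*

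*Proof.* For the first part, Lemma 1 shows that the forms $J^i_p$ have rank $m$. For any $F\subseteq P$, those with $p\in F$ lie in the $\mathbb K$-span of $R(F)$, and there are $\mathbf k(P\setminus F)$ others. Hence $m\le r(F)+\mathbf k(P\setminus F)$ for all $F$. Rado's theorem gives a selection of rank $m$.

For the second part, take $F=P$ and the populations $\mathbf k+\mathbf b(P)$. By Lemma 5(a), it suffices to refute the existence of regular $\theta,\theta'$ with the same image and $\lambda\ne\lambda'$.

Lemma 3 with $C=\emptyset$ and equation (1) show that the differential of $\Phi$ is injective at regular points. Thus $\Phi$ is a local biholomorphism onto $Y$ at both points, and $\theta$ is locally a holomorphic function of $\theta'$. After moving $\theta'$ slightly, we may assume that every entry of every $M^j$ that vanishes at $\theta'$ vanishes identically nearby.

Fix a design $j$ with $b_j=1$, and write $M$, $\Delta$ and $N$ for $M^j$, $\Delta^j$ and $N_j$. Given $H\in\mathcal S_j$, move $\theta'$ by changing only the error covariance matrix of population $k_j+1$ of this design, in direction $H$. The resulting derivative $d$ of $\lambda$ is the vector of Lemma 5(b). Since $\lambda'$ stays fixed, $\dot M=-M\Delta(d)$, so

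$$\Delta(d)=-M^{-1}\dot M.\tag{3}$$

Call a node $v$ *clean* if $M_{wu}=0$ whenever $u<v$, $u\notin N(v)$ and $w\in N(v)$. If $v$ is clean, the coordinate subspace indexed by $\{u<v:u\notin N(v)\}$ is invariant under $M$, and hence under $M^{-1}$. It is also invariant under $\dot M$, which vanishes wherever $M$ does. By (3) it is invariant under $\Delta(d)$. Therefore, for every $H$:

$(*)$ If $v$ is clean and $(j,\{u,v\})$ is a restriction with $u<v$, then its side at $u$ vanishes at $d$.

Suppose that some node is not clean, and let $x$ be the largest such node. There are $w<u<x$ with $w\in N(x)$, $u\notin N(x)$ and $M_{wu}\ne0$. Let $H$ have ones at $(w,x)$ and $(x,w)$ and zeros elsewhere. Then

$$(M^\top HM)_{ab}=M_{wa}M_{xb}+M_{xa}M_{wb}.$$

This is zero when $a,b<x$, and it equals $M_{wu}\ne0$ at $(a,b)=(u,x)$.

Let $C$ consist of the restrictions of design $j$ that contain $x$. The first condition of Lemma 3 holds by Lemma 5(b). We check the second for the restrictions outside $C$.

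* A restriction of design $j$ with both nodes below $x$ satisfies $J_p^{k_j+1}(d)=0$.
* A restriction of design $j$ with a node above $x$ has a vanishing side, by $(*)$.
* A restriction of another design is uncontested or satisfies the equation of its extra population.

Hence all offered forms vanish at $d$. This contradicts $J^{k_j+1}_{(j,\{u,x\})}(d)=M_{wu}\neq0$.

So every node is clean. For arbitrary $H$, statement $(*)$ now lets us apply Lemma 3 with $C=\emptyset$. It gives $(M^\top HM)_{uv}=0$ for every restriction of design $j$. This holds for every design with $b_j=1$, so Lemma 5(c) gives $\lambda=\lambda'$, a contradiction. ∎

In many applications a single effect is of interest and the model as a whole is not identified. The next theorem treats this case.

**Theorem 2.** *Let $q$ be a query in a fusion model.*

1. *If $q$ is finitely identified from $\mathbf k$, then a fused instrumental set for $\mathbf k+\mathbf b(P)$ covers $q$.*
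2. *If a fused instrumental set $F$ for $\mathbf k$ covers $q$, then $q$ is finitely identified from $\mathbf k+\mathbf b(F)$ and identified from $\mathbf k+2\mathbf b(F)$.*

*Proof.* The first part follows from Lemmas 1 and 4.

For the second, Lemma 3 with $C=\emptyset$ shows that $R(F)$ lies in the $\mathbb K$-span of the forms (2) of the populations $\mathbf k+\mathbf b(F)$. Lemma 1 then gives finite identification.

Now take the populations $\mathbf k+2\mathbf b(F)$ and regular $\theta,\theta'$ with the same image. Let $b_j=1$ and $H\in\mathcal S_j$. Apply Lemma 5(b) to population $k_j+2$ of design $j$. The resulting vector $d$ satisfies the hypotheses of Lemma 3 with $C=\emptyset$, so every form offered by $F$ vanishes at $d$. Consequently

$$\bigl((M^j)^\top HM^j\bigr)_{uv}=J^{k_j+2}_{(j,\{u,v\})}(d)=0\qquad\text{for all }(j,\{u,v\})\in F.$$

Lemma 5(c) gives $q(\lambda)=q(\lambda')$. By Lemma 5(a) and continuity, $q$ is constant on the fiber of almost every $\theta$. ∎

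## 4 Fused Instrumental Sets and the Half-Trek Criterion

We now express the count graphically. Say that a fusion model has *common coefficients* if all designs have the same matrix $\Lambda$, with one entry for each edge of a directed acyclic graph, and each such entry is either known or a distinct unknown. The bidirected edges may differ between designs. The known values are *generic* if substituting them does not annihilate any minor of $(I-\Lambda)^{-1}$ that is nonzero as a polynomial in all edge coefficients. This excludes a proper algebraic set of values.

Build a network as follows.

1. For each variable $y$, take a copy of the directed graph in which every node has capacity one.
2. Join the source to each restriction of design $j$ by an arc of capacity $k_j$.
3. Join $(j,\{u,v\})$ to the nodes $N_j(u)$ in the copy for $v$, and to the nodes $N_j(v)$ in the copy for $u$.
4. For each edge $x\to y$ with an unknown coefficient, join $x$ in the copy for $y$ to the sink.

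A unit of flow is a half-trek from an instrument to a parent of the equation that it serves. Half-treks serving the same equation have disjoint right sides. Let $\varphi(\mathbf k)$ be the value of a maximum flow.

**Theorem 3.** *Suppose that a fusion model has common coefficients and generic known values. A fused instrumental set for $\mathbf k$ covers the model if and only if $\varphi(\mathbf k)=m$. One covers an unknown coefficient $\alpha$ if and only if deleting the sink arc of $\alpha$ lowers $\varphi(\mathbf k)$.*

*Proof.* The form $\Delta_{wy}$ is row $w$ of $T$, restricted to the parents of $y$ with unknown coefficients. By the path lemma, a set of such rows is independent exactly when its nodes can be linked to these parents by disjoint paths. So $\varphi(\mathbf k)$ is the largest rank of a selection with at most $k_j$ forms per restriction. This proves the first claim. Rado's theorem also gives

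$$\varphi(\mathbf k)=\min_{F\subseteq P}\ \bigl(r(F)+\mathbf k(P\setminus F)\bigr).$$

Deleting the sink arc of $\alpha$ deletes its coordinate from all forms. This lowers $r(F)$ by one if $\nabla\alpha\in R(F)$, and leaves it unchanged otherwise. The minimum therefore drops exactly when some minimizer $F$ has $\nabla\alpha\in R(F)$. By Lemma 2, this is equivalent to $\nabla\alpha\in R(F^*)$. ∎

For a single design with graph $G$, let $\nu(G)$ and $\nu(\alpha)$ be the least numbers of populations that identify the model and the coefficient $\alpha$. Let $\kappa(G)$ and $\kappa(\alpha)$ be the least values of $k$ that satisfy the corresponding flow conditions. Each is infinite if no such number exists. Theorems 1–3 give the following bounds.

**Corollary 1.** *For a single design satisfying the assumptions of Theorem 3,*
$$\kappa(G)\le\nu(G)\le\kappa(G)+1,\qquad \kappa(\alpha)-1\le\nu(\alpha)\le\kappa(\alpha)+2.$$

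This includes a necessary condition for individual coefficients in the classical problem. If $\kappa(\alpha)\ge3$, then no method identifies $\alpha$ from one covariance matrix.

The necessary half-trek condition [Foygel et al., 2012, Theorem 2] asks for sets $Z_y\subseteq V\setminus N(y)$, with $|Z_y|=|Pa(y)|$, that satisfy two requirements. Each $Z_y$ is linked to the parents of $y$ by half-treks with distinct sources and disjoint right sides. No two nodes satisfy both $z\in Z_y$ and $y\in Z_z$. Such a family is a flow of value $m$ for $k=1$.

**Corollary 2.** *Every acyclic mixed graph that satisfies the necessary half-trek condition is identified from two populations with the same coefficients and unrelated error covariances.*

Three examples show that the bounds of Corollary 1 are attained, with the possible exception of the last.

**$\nu(G)=\kappa(G)=k$ for every $k$.** Let $x_1,\dots,x_k$ be the parents of $y$, let $z$ be a further node, and let there be no other directed edges. Join all pairs except $\{z,y\}$ by bidirected edges. Then $\kappa(G)=k$. The only restriction is uncontested, so Theorem 1 gives $\nu(G)=k$.

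**$\nu(G)=\kappa(G)+1=k+1$ for every $k$.** For $k=1$, use the example of Section 3. For $k\ge2$, modify the preceding graph by replacing $x_k\to y$ with $x_k\to z$. Again $\kappa(G)=k$. Let $\alpha$ be the coefficient of the new edge and $\beta$ the vector of coefficients into $y$. With $k$ populations, the restrictions read

$$(A_0-\alpha A_1)\begin{pmatrix}1\\-\beta\end{pmatrix}=0.$$

Row $i$ of $A_0$ lists the covariances of $z$ with $y,x_1,\dots,x_{k-1}$ in population $i$, and $A_1$ is defined likewise for $x_k$. These entries can be chosen freely near zero. On a nonempty open set of positive definite data, $A_1^{-1}A_0$ has $k$ distinct real eigenvalues whose eigenvectors have nonzero first entries. Each eigenvalue gives an admissible parameter value, so the model is not identified.

**$\nu(\gamma)=\kappa(\gamma)-1$.** Take edges $x\to y_a$ with coefficients $\alpha_a$, for $a=1,\dots,4$, and an edge $w\to y_4$ with coefficient $\gamma$. Join all pairs by bidirected edges except $y_1y_2$, $y_2y_3$, $y_3y_4$ and $y_4y_1$. Then $\varphi(1)=4$ with or without the sink arc of $\gamma$, and $\varphi(2)=5$. Hence $\kappa(\gamma)=2$.

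After $y_4$ is replaced by $y_4-\gamma w$, each unconfounded pair has partial covariance $-\omega_{xy_a}\omega_{xy_b}/\omega_{xx}$ given $x$. Therefore

$$\sigma_{y_1y_2\cdot x}\,(\sigma_{y_3y_4\cdot x}-\gamma\,\sigma_{y_3w\cdot x})=\sigma_{y_2y_3\cdot x}\,(\sigma_{y_1y_4\cdot x}-\gamma\,\sigma_{y_1w\cdot x}).$$

The coefficient of $\gamma$ in this equation depends nontrivially on $\omega_{y_3w}$, so $\nu(\gamma)=1$.

## 5 Further Applications

A transportability problem is a fusion model with a design for each source and one for the target. Mechanisms assumed invariant share their unknowns, and the others receive separate unknowns. The query is an effect in the target design. Surrogate experiments, as in $z$-identification [Bareinboim and Pearl, 2012], are further designs. Theorem 2 applies to all such combinations, and in two situations it yields an exact criterion.

**Corollary 3.** *Let $q$ be a query in a fusion model.*

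1. *If no restriction is contested, then $q$ is identified from $\mathbf k$ if and only if a fused instrumental set for $\mathbf k$ covers it.*
2. *In general, $q$ is identified from some $\mathbf k$ if and only if $\nabla q\in R(P)$. In that case $2\mu+2$ populations per design suffice, where $\mu\ge1$ bounds the size of the blocks $\lambda_y$.*

*Proof.* The first part is Theorem 2 with $\mathbf b(P)=0$. In the second, necessity follows from Theorem 2. For sufficiency, the forms offered by one restriction have rank at most $2\mu$. So $P$ is a fused instrumental set when every $k_j=2\mu$, and Theorem 2 applies. ∎

An experiment that makes no assumption about confounding beyond its randomization has no contested restriction. Each of its restrictions contains a randomized variable, whose equation has no unknowns in that design. Our theorems therefore never ask for such an experiment to be repeated.

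For one design without known values and a single coefficient, the condition $\nabla q\in R(P)$ is the one that Tramontano et al. [2024] proved complete for generic non-Gaussian errors. Corollary 1 bounds how many Gaussian populations are needed to identify the same coefficient.

Outside the setting of Theorem 3, the set $F^*$ can be found by minimizing the submodular function of Lemma 2 [Grötschel et al., 1981], with ranks evaluated at a random integer point. For rational input, this tests coverage of coefficients and total effects in randomized polynomial time.

The results also guide the choice of external knowledge. Suppose that each unknown coefficient can be learned externally at a nonnegative cost.

**Corollary 4.** *Under the assumptions of Theorem 3, one can find in polynomial time a set of coefficients whose values identify the model from $\mathbf k+\mathbf 1$. Its cost is at most that of any set whose values identify the model from $\mathbf k$. Here the learned values are taken to be generic.*

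*Proof.* The sets of sink arcs that one flow can use simultaneously are the independent sets of a matroid, namely a gammoid. Find an independent set of maximum cost greedily, and learn its complement. By Theorems 1 and 3, this identifies the model from $\mathbf k+\mathbf 1$. By the same theorems, any set that identifies the model from $\mathbf k$ has an independent complement. ∎

## 6 Conclusion

For recursive linear models with unrelated error covariances across populations, generic identification is determined by a count of auxiliary instruments. The count is accurate to one population per design for models and to two for polynomial queries. These margins do not depend on the size of the graph, the known values, or the designs across which each coefficient is shared.

We have not determined the exact number of populations within these margins. That question contains the classical single-population identification problem. We also do not know whether $2\mathbf b(F)$ in Theorem 2 can be replaced by $\mathbf b(F)$. Finally, our proofs show that the covariance equations determine the query, but they do not provide a closed-form estimator.

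## 7 Appendix

**Proof of Lemma 1.** By (1), a direction $d$ extends to a kernel vector $(d,\dot\Omega)$ of the differential of $\Phi$ exactly when all $J^i_p(d)$ vanish.

If $\nabla q$ lies in their span, the differential of $q$ lies in the span of the differentials of the observed covariances. In characteristic zero, this makes $q$ algebraic over the field they generate. So $q$ is finitely identified.

Otherwise, at almost every real $\theta$, the map $\Phi$ has locally constant rank and has a kernel vector on which $\nabla q$ is nonzero. The fiber is then locally a manifold on which $q$ takes an interval of values. ∎

**Proof of Lemma 2.** The function $f(F)=r(F)-\mathbf k(F)$ is submodular, so its minimizers are closed under union. Let $F^*$ be the largest. The strict inequality in the lemma says that $f(F^*\cup F')>f(F^*)$, which holds by maximality.

By Rado's theorem, $F$ is a fused instrumental set exactly when $f(F)\le f(F'')$ for all $F''\subseteq F$. Thus $F^*$ is one. If $F$ is another, then

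$$f(F\cup F^*)\le f(F^*)+f(F)-f(F\cap F^*)\le f(F^*),$$

so $F\subseteq F^*$. ∎

The next two proofs use a valuation on $\mathbb K$. Give the indeterminate $\omega^{ji}_{zw}=\omega^{ji}_{wz}$ a real weight $h^{ji}_{zw}$ with

$$\bigl|h^{ji}_{zw}-i\max(z,w)\bigr|<\tfrac14,$$

and choose the weights linearly independent over $\mathbb Q$. They have two properties.

* **(H1)** If $\max(z,w)<\max(z',w')$, then $h^{ji}_{z'w'}-h^{ji}_{zw}$ is strictly increasing in $i$.
* **(H2)** If $z$ and $w$ are siblings in design $j$, then $h^{ji}_{zz}+h^{ji}_{ww}<2h^{ji}_{zw}$.

For a nonzero polynomial in $\omega$ over $\mathbb K_0$, let $\operatorname{val}$ be the least weight of its monomials. Extend it to $\mathbb K$ by $\operatorname{val}(f/g)=\operatorname{val}f-\operatorname{val}g$. We need two elementary facts, the second of which follows from the first.

* **(V1)** If one term of a sum has strictly smaller valuation than all others, then the sum is nonzero and has that valuation.
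* **(V2)** The nonzero elements of a $t$-dimensional $\mathbb K_0$-subspace of $\mathbb K$ have at most $t$ distinct valuations.

**Proof of Lemma 3.** There are finitely many ways to choose $C$ and, for each $p\in F\setminus C$, an alternative in the second condition. Each choice is a homogeneous linear system over $\mathbb K$. It suffices to prove the conclusion for solutions $d\in\mathbb K^m$. Each offered form is then a $\mathbb K$-combination of the equations, and this identity can be evaluated wherever its denominators are nonzero.

Let $F'$ consist of the members of $F$ that offer a form not vanishing at $d$, and suppose $F'\neq\emptyset$. We will count ties between valuations in two ways.

*Lower bound.* Let $p=(j,\{u,v\})\in F'$ with $u<v$. Whenever $J^i_p(d)=0$, fact (V1) shows that the least valuation among the nonzero terms of (2) is attained at least twice.

For at most one $i$ is it attained in both sums. Indeed, a nonzero term of the first sum has $w<v$, so its indeterminate has largest index below $v$. A nonzero term of the second sum has an indeterminate with largest index $v$. Suppose that both sums attain the minimum in populations $i<i'$. Take a term of the first sum that is minimal for $i$, and a term of the second that is minimal for $i'$. The valuation of the latter minus that of the former is at least zero for $i$ and at most zero for $i'$. This contradicts (H1).

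For every other $i$ with $J^i_p(d)=0$, choose two minimal terms. They lie in the same sum. Writing $p=(j,\{z,y\})$, they are $\omega^{ji}_{zw}\Delta^j_{wy}(d)$ and $\omega^{ji}_{zw'}\Delta^j_{w'y}(d)$ with $w\ne w'$, and

$$\operatorname{val}\Delta^j_{wy}(d)-\operatorname{val}\Delta^j_{w'y}(d)=h^{ji}_{zw'}-h^{ji}_{zw}.\tag{4}$$

Call this a *tie at $y$*.

A restriction in $F'$ yields at least $k_j$ ties if it satisfies the extra equation or has a vanishing side. The remaining members of $F'$, say $c$ in number, belong to $C$ and yield at least $k_j-1$ ties each. So there are at least $\mathbf k(F')-c$ ties.

*Upper bound.* Different ties at the same node $y$ involve disjoint pairs of indeterminates. Otherwise they belong to the same population, come from restrictions $\{z,y\}$ and $\{z',y\}$ with $z\ne z'$, and share $\omega_{zz'}$. Omit superscripts and put $a=\operatorname{val}\Delta_{zy}(d)$ and $a'=\operatorname{val}\Delta_{z'y}(d)$, which are both finite. Minimality in the two equations gives

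$$h_{zz'}+a'\le h_{zz}+a,\qquad h_{zz'}+a\le h_{z'z'}+a'.$$

Their sum contradicts (H2). Hence the numbers (4), over all ties at $y$, are linearly independent over $\mathbb Q$.

Let $t_y$ be the $\mathbb K_0$-dimension of $\{\rho(d):\rho\in R_y(F)\}$, and let $L=\{y:t_y>0\}$. The forms in $R_y(F\setminus F')$ vanish at $d$, so $t_y\le r_y(F)-r_y(F\setminus F')$. By (V2), the left sides of (4) are differences among at most $t_y$ real numbers. Thus there are at most $t_y-1$ ties at $y\in L$, and none at other nodes. The total number of ties is at most

$$r(F)-r(F\setminus F')-|L|\le\mathbf k(F')-|L|,$$

where the inequality holds because $F$ is a fused instrumental set.

The two bounds give $|L|\le c$. But $L$ is nonempty, and it contains both nodes of each of the $c$ exceptional restrictions. These are distinct pairs with a common node, so $|L|\ge c+1$. This is a contradiction. ∎

**Proof of Lemma 4.** Write the form as $g=\sum_y g_y=\sum_{p,i}s^i_pJ^i_p$, where $g_y$ is a form in $d_y$ and $s^i_p\in\mathbb K$. Let $F'$ consist of the restrictions outside $F^*$ with some nonzero multiplier $s^i_p$. If $F'$ is empty, then $g$ lies in the $\mathbb K$-span of $R(F^*)$, and hence in $R(F^*)$. Suppose that $F'$ is nonempty.

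Fix $y$, and put $\rho_y=r_y(F^*\cup F')-r_y(F^*)$. Let $W$ be the set of pairs $(j,w)$ such that $\Delta^j_{wy}\ne0$ and $w\in N_j(z)$ for some $(j,\{z,y\})\in F'$. For each such pair, put

$$\xi_{jw}=\sum_{\substack{p=(j,\{z,y\})\in F'\\ w\in N_j(z)}}\ \sum_{i\le k_j}s^i_p\,\omega^{ji}_{zw}.$$

Let $\tau_{jw}$ be the least valuation of a nonzero term in this sum, and call the terms attaining it *leading*. Let $t_y$ be the number of indices $(p,i)$ that occur in a leading term of some $\xi_{jw}$.

We claim that $\rho_y\le t_y$. If $W$ is empty then $\rho_y=0$, so assume that it is not.

The form $\sum_W\xi_{jw}\Delta^j_{wy}$ lies in the $\mathbb K$-span of $R_y(F^*)$ and $g_y$. Modulo this span, the forms $\Delta^j_{wy}$ with $(j,w)\in W$ have rank at least $\rho_y-1$. Hence the elements $\xi_{jw}$ satisfy at least $\rho_y-1$ independent linear relations over $\mathbb K_0$. They therefore span a space of dimension at most $|W|-\rho_y+1$.

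Let $c$ be the number of sums $\xi_{jw}$ with two or more leading terms. Each other sum has valuation $\tau_{jw}$, by (V1). By (V2), the numbers $\tau_{jw}$ take at most $c+|W|-\rho_y+1$ values.

There are at least $|W|+c$ leading terms, and their indeterminates are distinct. To see this, suppose that $\omega^{ji}_{zw}$ with $z\ne w$ occurs in leading terms of both $\xi_{jw}$ and $\xi_{jz}$. Let $a$ and $a'$ be the valuations of the multipliers of $\{z,y\}$ and $\{w,y\}$ in that population. Comparison with the diagonal terms gives $a+h_{zw}\le a'+h_{ww}$ and $a'+h_{zw}\le a+h_{zz}$. This contradicts (H2).

Each leading term expresses its weight as $\tau_{jw}-\operatorname{val}s^i_p$. So at least $|W|+c$ rationally independent weights are differences among at most $c+|W|-\rho_y+1+t_y$ real numbers. It follows that

$$|W|+c\le c+|W|-\rho_y+t_y,$$

which proves the claim.

Now fix $p=(j,\{u,v\})\in F'$ with $u<v$. If $p$ is uncontested, no index $(p,i)$ is counted in both $t_u$ and $t_v$. If it is contested, at most one is. For suppose that $i<i'$ are both counted twice, and write $a_i=\operatorname{val}s^i_p$. Since $(p,i)$ is leading at $v$ and $(p,i')$ is leading at $u$, there are $w<v$ and $w'<u$ with

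$$a_i+h^{ji}_{uw}\le a_{i'}+h^{ji'}_{uw},\qquad a_{i'}+h^{ji'}_{vw'}\le a_i+h^{ji}_{vw'}.$$

Their sum contradicts (H1). Summing over $y$ therefore gives

$$r(F^*\cup F')-r(F^*)=\sum_y\rho_y\le\sum_yt_y\le(\mathbf k+\mathbf b(P))(F').$$

This contradicts Lemma 2. ∎

**Proof of Lemma 5.** (a) Every component of a nonempty fiber has dimension at least $\dim\Theta-\dim Y$. The nonregular points form a proper algebraic subset of $\Theta$. By the fiber dimension theorem, they meet a general fiber in smaller dimension, so the regular points are dense in that fiber. The exceptional $\theta$ lie in a proper algebraic subset, whose real points have measure zero.

(b) At $\theta'$, move the error covariance matrix of the chosen population in direction $H$. This gives a tangent vector of $Y$ whose only nonzero component is $T^j(\lambda')^\top H\,T^j(\lambda')$. Since $\theta$ is regular, this vector is the image of some $(d,\dot\Omega)$ at $\theta$. Equation (1) gives the claim.

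(c) Put $e=\lambda'-\lambda$. We use primes for evaluation at $\theta'$ and omit the indices of designs and populations. Then

$$M=I+\Delta'(e),\qquad M^{-1}=I-\Delta(e),\qquad \Omega'M=M^{-\top}\Omega.$$

Let $p=(j,\{u,v\})\in F$ be contested. Diagonal choices of $H$ show that columns $u$ and $v$ of $M$ have disjoint supports. In particular $M_{uv}=M_{vu}=0$. For a sibling $w$ of $u$, take $H$ with ones at $(u,w)$ and $(w,u)$. This gives $M_{wv}+M_{wu}M_{uv}=0$, so $M_{wv}=0$. The same argument applies with $u$ and $v$ exchanged. Thus both sides of $p$, evaluated at $\lambda'$, vanish at $e$.

Next let $p\in F$ be uncontested, say with an empty side at $u$. In every population, the $(u,v)$ entry of $\Omega'M=M^{-\top}\Omega$ reads

$$\sum_{w\in N(u)}\omega'_{uw}\Delta'_{wv}(e)=-\sum_{w\in N(v)}\omega_{vw}\Delta_{wu}(e)=0.$$

The left side is the form (2) at $\theta'$, evaluated at $e$.

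So $e$ satisfies the hypotheses of Lemma 3 at $\theta'$, with $C=\emptyset$. Every form offered by $F$, evaluated at $\lambda'$, therefore vanishes at $e$.

Finally, pass from $\lambda'$ to $\lambda$ along straight segments, changing one block at a time in the order $n,n-1,\dots,1$. While block $y$ moves, the earlier blocks equal those of $\lambda'$. The forms that $F$ offers at $y$ depend only on those blocks. Along the segment they therefore keep rank $r_y(F)$ and vanish at $e_y$.

Since $F$ covers $q$, appending the $y$-block of $\nabla q$ to these forms gives a polynomial matrix whose minors of size $r_y(F)+1$ vanish identically. That block of $\nabla q$ thus lies in their span at every point of the segment, and so vanishes at $e_y$. Hence $q$ is constant on each segment, and $q(\lambda)=q(\lambda')$. ∎
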